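# Accelerating Training of Batch Normalization Quadratically, Without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a network with batch normalization (BN) is positively scale-invariant (PSI), so it can be optimized on a quotient space called the PSI manifold. Yi (2022) proved that gradient descent on this manifold finds a gradient of norm $O(T^{-1/2})$ in $T$ steps, with a better constant than in Euclidean space. We show that the momentum method of that paper, run without friction and reset on a fixed schedule, finds a gradient of norm $O(T^{-2})$. This is the optimal rate of smooth *convex* optimization. It holds here for every real-analytic BN network, from every initialization, without convexity or over-parameterization. If the Łojasiewicz exponent is $\theta>1/2$, the loss converges as $O(T^{-2/(2\theta-1)})$, the square of the rate of gradient descent. Both results follow from an accelerated descent lemma: up to a constant, $T$ steps of the method decrease the loss as much as $T^2$ gradient steps are guaranteed to. The constant is not explicit and depends on the architecture and the sample size, but it is uniform over bounded data sets. The exponents are sharp for PSI momentum methods, and Euclidean momentum with constant hyperparameters cannot attain them.

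## 1 Introduction

Batch normalization (Ioffe and Szegedy, 2015) makes the loss independent of the length of each neuron's weight vector. Yi (2022) removes this redundancy by passing to the PSI manifold, and derives gradient descent (PSI-GD) and a momentum method there. The aim is faster training. The proved gain, however, is a constant factor in the rate $T^{-1/2}$, and no faster rate is given for the momentum method.

The obstacle is not specific to BN. On convex functions, momentum achieves in $T$ steps what gradient descent achieves in $T^2$. The proofs use convexity or a close substitute, and network losses have neither. For general smooth functions, lower bounds exclude such a speed-up (Carmon et al., 2021; Yue et al., 2023).

The losses of a fixed architecture are not general smooth functions. They form a *tame* family: their landscapes may be arbitrarily ill-conditioned, curved and degenerate, but they have bounded geometric complexity. We prove that tameness is enough for the full quadratic speed-up.

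Let $\eta$ be the learning rate. The classical descent lemma says that $T$ gradient steps decrease the loss by at least $\frac12\eta T\min_t\|\nabla\mathcal L(x_t)\|^2$. Our main result is that a block of $T$ steps of Algorithm 1 decreases it by at least

$$c\,\eta\,T^2\min_t\|\nabla\mathcal L(x_t)\|^2 .$$

The algorithm evaluates one loss and one gradient per step, and $\eta$ is its only hyperparameter. The table lists the consequences, with $\theta\in(1/2,1)$ the Łojasiewicz exponent.

| Method | Loss | Gradient norm | Loss gap | Constant |
|---|---|---|---|---|
| PSI-GD (Yi, 2022) | smooth | $T^{-1/2}$ | | explicit |
| Accelerated nonconvex methods | higher-order smooth | $T^{-4/7}$, $T^{-3/5}$ | | explicit |
| Gradient descent | tame | $T^{-1}$ | $T^{-1/(2\theta-1)}$ | depends on the loss |
| Accelerated convex methods | convex | $T^{-2}$ | $T^{-2/(2\theta-1)}$ | explicit |
| **Algorithm 1** | **tame** | $T^{-2}$ | $T^{-2/(2\theta-1)}$ | depends on the family |

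We also prove that the iterates converge, and that a Polyak–Łojasiewicz (PL) inequality with condition number $\kappa$ gives complexity $O(\sqrt\kappa\log(1/\epsilon))$. The scale-invariant part of the parameters may be empty, so the results cover every coercive analytic function on Euclidean space as well.

## 2 Related Works

**PSI property.** Cho and Lee (2017) and Yi (2022) train BN networks on manifolds. Arora et al. (2019) and Li et al. (2022) obtain the rate $T^{-1/2}$ for Euclidean methods with little tuning. Heo et al. (2021) observe that momentum inflates scale-invariant weights and thereby lowers their effective learning rate. Theorem 5(a) turns that observation into a lower bound.

**Acceleration.** For convex functions, the gradient rate $T^{-2}$ is attainable and optimal (Nemirovsky, 1992; Kim and Fessler, 2021), and restarts give the loss rate $T^{-2/(2\theta-1)}$ (Roulet and d'Aspremont, 2020). Without convexity, the dimension-free rates are $T^{-4/7}$ and $T^{-3/5}$, up to logarithms (Carmon et al., 2017; Li and Lin, 2023; Criscitiello and Boumal, 2023). Rates of convex type are known under quasar-convexity or aiming conditions (Hinder et al., 2020; Hermant, 2026), and locally under the PL inequality (Feng and Yuan, 2026).

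Frictionless dynamics with resets have been studied for convex functions, for example by Scagliotti and Colli Franzone (2022). Our schedule is a variant of the restart sequence of Luby et al. (1993).

**Tame optimization.** The Łojasiewicz inequality (Kurdyka, 1998) yields the third row of the table; see Attouch and Bolte (2009) and Josz (2023). Its application to inertial methods gives the same exponents as for gradient descent (Bégout et al., 2015; László, 2021). To our knowledge, the last row has not been obtained for a momentum method without a convexity-type assumption.

Our tool is Lipschitz stratification, due to Mostowski (1985) and Parusiński (1988), in the uniform form of Halupczok and Yin (2018). Chzhen and Schechtman (2026) use stratifications of this kind to study subgradient descent. Testing an equation of motion against a vector field is the classical virial method, applied to analytic potentials by Palamodov (1995).

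## 3 Background

### 3.1 Problem Set Up

The parameters are the weight vectors $W=(w^{(1)},\dots,w^{(m)})$ of the normalized neurons and a vector $g$ of scale-variant parameters. The PSI property says that $\mathcal L(W,g)$ is unchanged when any $w^{(i)}$ is multiplied by a positive number.

Let $v^{(i)}=w^{(i)}/\|w^{(i)}\|$ and $V=(v^{(1)},\dots,v^{(m)})$, and write $x=(V,g)$. As in Yi (2022), stationarity is measured by $\|\nabla\mathcal L(x)\|$ at the normalized point. Let $\mathcal S$ be the product of the unit spheres, and set

$$\Omega=\mathcal S\times\{\|g\|\le G\}\subset\mathbb R^N .$$

**Assumption 1.** The loss is PSI, and it is $C^3$ wherever no $w^{(i)}$ vanishes. Its first three derivatives have operator norm at most $M$ on $\Omega$. The loss exceeds its initial value whenever $\|g\|>G-3$.

**Assumption 2.** The restriction of $\mathcal L$ to $\Omega$ belongs to a fixed family $\mathcal F$ that is definable in a polynomially bounded o-minimal structure on $\mathbb R$.

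Assumption 2 holds for every semialgebraic family. It also holds for every family $\mathcal L(x;D)$ that is jointly analytic near $\Omega\times\mathcal D$, where $\mathcal D$ is a compact box.

**Example.** Take a BN network of any depth and width, with an analytic activation such as tanh, softplus, SiLU or GELU. Use the scale-invariant stabilized denominator $(\mathrm{Var}+\epsilon_0\|w^{(i)}\|^2)^{1/2}$ of Arora et al. (2019). Let $\mathcal L$ be the square or cross-entropy loss plus a penalty $\lambda\|g\|^2$ with $\lambda>0$, and let the training set $D$ range over a box. Then $\mathcal L$ is jointly analytic in parameters and data. Both assumptions hold once $G$ is large enough in terms of the initial loss.

### 3.2 Optimization on Manifold

The PSI manifold identifies weights that differ by positive rescalings. For the metric of Yi (2022), the Riemannian gradient in block $i$ is $\|w^{(i)}\|^2\nabla_{w^{(i)}}\mathcal L$, and addition is a retraction. The momentum method of that paper is

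$$u^{(i)}_{t+1}=\rho u^{(i)}_t-\eta\|w^{(i)}_t\|^2\nabla_{w^{(i)}}\mathcal L(W_t,g_t),\qquad w^{(i)}_{t+1}=w^{(i)}_t+u^{(i)}_{t+1}. \tag{1}$$

The choice $\rho=0$ gives PSI-GD. We update $g$ by the same rule without the factor $\|w^{(i)}_t\|^2$.

We use two consequences of the PSI property. The gradient $\nabla_{w^{(i)}}\mathcal L$ is orthogonal to $w^{(i)}$. Each derivative in block $i$ scales as $1/\|w^{(i)}\|$, so the bound $M$ remains valid wherever all $\|w^{(i)}\|\ge1$ and $\|g\|\le G$.

## 4 Momentum on the PSI Manifold

### 4.1 The Algorithm

> **Algorithm 1** (PSI momentum with resets).
> **Input:** initial parameters and a learning rate $\eta\le1/M$.
> For $a=1,2,3,\dots$
> 1. Let $n_a$ be the square of the largest power of two dividing $a$.
> 2. Set the momentum to zero and take $n_a$ steps of (1) with $\rho=1$.
> 3. Move to the iterate of smallest loss among those just computed.

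We call one pass through the loop a *run*. The runs have lengths $1,4,1,16,1,4,1,64,\dots$. A *block of level $J$* consists of the runs whose index lies strictly between two consecutive multiples of $2^{J+1}$. Such a block has the following properties.

- It has $2^{J-l}$ runs of length $4^l$ for each $0\le l\le J$.
- Its number of steps lies in $[4^J,2\cdot4^J)$, and $\sum n_a^2\le\frac87 16^J$.
- For each $k\le J$ it contains $2^k$ disjoint blocks of level $J-k$, and it begins with one of them.

The *drop* of a run or block is the decrease in loss that it produces.

Let $p_t$ be the momentum with block $i$ divided by $\|w_t^{(i)}\|$. In normalized variables, a run reads

$$p_0=0,\qquad y_t=p_t-\eta\nabla\mathcal L(x_t),\qquad \big(v^{(i)}_{t+1},\,p^{(i)}_{t+1}\big)=\frac{\big(v^{(i)}_t+y^{(i)}_t,\;y^{(i)}_t\big)}{\|v^{(i)}_t+y^{(i)}_t\|}. \tag{2}$$

The denominator is $1$ in the block $g$. In particular, the normalized iterates do not depend on the initial scales of the weights.

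The next proposition says that a run with a small drop moves slowly, and that its gradients nearly cancel when tested against any Lipschitz field.

**Proposition 1.** Consider a run $x_0,\dots,x_n$ with drop $\delta$. Then $\delta\ge\frac\eta2\|\nabla\mathcal L(x_0)\|^2$. If $6\eta\delta n^2\le1$, then the run stays in $\Omega$, and for $t<n$,

$$\|x_{t+1}-x_t\|\le\sqrt{6\eta\delta},\qquad \mathcal L(x_t)\le\mathcal L(x_0)+4\delta. \tag{3}$$

In that case every Lipschitz map $X:\Omega\to\mathbb R^N$ satisfies

$$\eta\sum_{t<n}\langle\nabla\mathcal L(x_t),X(x_t)\rangle\le\|X\|_\infty\sqrt{6\eta\delta}+6n\eta\delta\,\big(\mathrm{Lip}\,X+\|X\|_\infty\big). \tag{4}$$

The proof is in Appendix B.1.

### 4.2 Geometry of the Loss

Inequality (4) forces a large drop whenever some Lipschitz field is well aligned with the gradient. We now describe where such fields exist.

Fix a slope $s\in(0,M]$, and lift each $x\in\Omega$ to

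$$q(x)=\big(x,\,0,\,\mathcal L(x)/s\big)\in\mathbb R^{N+2}.$$

The last coordinate is called the *height*. All balls are closed.

**Definition 1.** Given $K$, a set $Y\subset\mathbb R^{N+2}$ is *$\varepsilon$-thin* in a ball $B$ if, for every ball $B'\subset B$ of radius $r'$, the heights of $Y\cap B'$ can be covered by $K$ intervals of length $K\varepsilon r'$.

**Proposition 2.** Let $d=\dim\Omega+1$. There is an integer $K\ge2$, depending only on $\mathcal F$, with the following property. For all $\mathcal L$, $M$ and $s$ there are closed sets

$$\emptyset=Z^{-1}\subset Z^0\subset\dots\subset Z^d\subset\mathbb R^{N+2},\qquad q(\Omega)\subset Z^d.$$

Whenever $0\le j\le d$, $x\in\Omega$, $r>0$ and $\varepsilon\in(0,1]$ satisfy $\operatorname{dist}(q(x),Z^{j-1})\ge Kr/\varepsilon$, at least one of the following holds.

(a) $Z^j$ is $\varepsilon$-thin in $B(q(x),r)$.

(b) There is $X:\Omega\to\mathbb R^N$ with $\|X\|_\infty\le1/\varepsilon$ and $\mathrm{Lip}\,X\le1/r$ such that

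$$\langle\nabla\mathcal L(x'),X(x')\rangle\ge\frac s2-\frac{|\mathcal L(x')-\mathcal L(x)|}{r}\qquad\text{for all }x'\in\Omega\text{ with }\|x'-x\|\le r .$$

Here the distance to the empty set is $\infty$. The proof is in Appendix B.2.

## 5 Momentum on the PSI Manifold Accelerates Training

### 5.1 Convergence Results

Assumptions 1 and 2 hold throughout this subsection. The positive constants $c$ and $C$ depend only on $\mathcal F$. They do not depend on the member of $\mathcal F$, on $M$, on $\eta$, or on the initial point.

**Theorem 1 (accelerated descent).** Consider a block of Algorithm 1 with $T$ steps. Let $s$ be the smallest gradient norm at the starting points of its runs. Then its drop is at least $c\,\eta T^2s^2$.

**Theorem 2.** In the same setting, $s\le C/(\eta T^2)$. In particular, for $\eta=1/M$ and every $T\ge1$, the points computed in the first $T$ steps satisfy

$$\min_{t\le T}\|\nabla\mathcal L(x_t)\|\le\frac{CM}{T^2}.$$

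For the squared gradient norm, this replaces the $O(1/T)$ bound of Yi (2022, Theorem 2) by $O(1/T^4)$.

**Theorem 3.** Suppose that $\mathcal L\ge\mathcal L^*$ and $\|\nabla\mathcal L\|\ge\mu(\mathcal L-\mathcal L^*)^\theta$ at the starting point of every run, where $\mu>0$.

(a) If $1/2<\theta\le1$, then for every $T\ge1$,

$$\min_{t\le T}\mathcal L(x_t)-\mathcal L^*\le C_\theta\,(\eta\mu^2T^2)^{-1/(2\theta-1)},$$

where $C_\theta$ depends only on $\mathcal F$ and $\theta$.

(b) If $\theta=1/2$, then every block with at least $(\eta\mu^2)^{-1/2}$ steps divides $\mathcal L-\mathcal L^*$ by at least $1+c$. With $\eta=1/M$ and $\kappa=M/\mu^2$, repeating the shortest such block reduces the gap by a factor $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ steps.

In part (a), the algorithm does not know $\mu$, $\theta$ or $\mathcal L^*$. Asymptotically, the hypothesis of Theorem 3 is automatic.

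**Theorem 4.** The normalized iterates of Algorithm 1 converge to a critical point $x_\infty$. The loss satisfies the Łojasiewicz inequality at the value $\mathcal L(x_\infty)$ with some exponent $\theta\in(1/2,1)$. For every such exponent,

$$\min_{t\le T}\mathcal L(x_t)-\mathcal L(x_\infty)=O\big(T^{-2/(2\theta-1)}\big),$$

where the implied constant may depend on the trajectory.

These theorems are proved in Appendices C.1–C.3.

**Remark 1.** Some dependence of $C$ on the family is unavoidable, in view of the high-dimensional lower bounds of Carmon et al. (2021). Our proof gives no useful estimate of it. The theorems describe the momentum method. They do not determine the oracle complexity in a fixed dimension, where higher-order methods can be simulated by finite differences.

### 5.2 Why the Method Accelerates Training

Under a constant gradient of norm $s$, a frictionless run of $n$ steps travels about $\eta sn^2$ and drops about $\eta s^2n^2$. Inequality (4) shows that a constant gradient is not needed. It is enough that the gradient has a component of order $s$ along a field that varies slowly over this distance, however violently the other components oscillate. This is case (b) of Proposition 2.

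Such a field can fail to exist near a lower-dimensional feature of the landscape, for instance a trench that is much flatter than the surrounding slope. Case (a) says that this feature then occupies only a few narrow bands of loss values. Short runs cross the bands, and longer runs move geometrically fast between them. Passing to a block that is $k$ levels longer multiplies the required drop by $16^k$. This takes only $O(k)$ sub-blocks, and the schedule supplies $2^k$. An induction over the dimension of the features completes the argument.

We next compare with the standard methods. For an integer $k\ge2$, consider the analytic PSI loss

$$\mathcal L(w)=v_2^{2k}+v_3^2,\qquad v=w/\|w\|,\quad w\in\mathbb R^3. \tag{5}$$

Near its minimizers $(\pm1,0,0)$, the gradient norm is comparable to $|v_2|^{2k-1}+|v_3|$. Thus Theorem 3(a) applies on a small sublevel set $\mathcal B$ with $\theta=1-1/(2k)$. Algorithm 1 therefore has loss $O(T^{-2k/(k-1)})$, uniformly over initial points in $\mathcal B$.

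**Theorem 5.** For the loss (5) there is $c_k>0$ such that the following hold for every $T\ge1$, with zero initial momentum.

(a) There is an initial direction in $\mathcal B$ from which Euclidean momentum,

$$w_{t+1}=w_t+\rho(w_t-w_{t-1})-\eta\nabla\mathcal L(w_t),$$

has $\min_{t\le T}\mathcal L(w_t)\ge c_kT^{-k/(k-1)}$. This holds for all $\eta>0$, all $\rho\in[0,1]$ and all initial norms. The same bound holds for PSI-GD with $\eta\le1$.

(b) There is an initial direction in $\mathcal B$ from which method (1), with $\eta\le1$, any momentum coefficients in $[0,1]$ and any resets to earlier iterates, has

$$\min_{t\le T}\mathcal L(x_t)\ge c_kT^{-2k/(k-1)},\qquad \min_{t\le T}\|\nabla\mathcal L(x_t)\|\ge c_kT^{-2-1/(k-1)} .$$

The proof is in Appendix C.4. Part (a) shows that the quadratic gap is a gap between the algorithms themselves, even if the Euclidean hyperparameters are tuned to $T$. Part (b) shows that the exponents in Theorems 2 and 3(a) cannot be improved in general for these methods.

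## 6 Conclusion

On analytic BN networks, momentum on the PSI manifold with a fixed reset schedule attains the convergence exponents of accelerated convex optimization. Tameness of the loss takes the place of convexity. The results concern full gradients and smooth activations, and they give convergence to critical points, which need not be global minima. Explicit constants, stochastic gradients and ReLU networks remain open.

## References

- S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.
- H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program., 2009.
- P. Bégout, J. Bolte, M. A. Jendoubi. On damped second-order gradient systems. J. Differential Equations, 2015.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty". ICML, 2017.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II. Math. Program., 2021.
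- M. Cho, J. Lee. Riemannian approach to batch normalization. NeurIPS, 2017.
- E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
- C. Criscitiello, N. Boumal. An accelerated first-order method for non-convex optimization on manifolds. Found. Comput. Math., 2023.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- Z. Feng, H. Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality. arXiv:2603.21516, 2026.
- I. Halupczok, Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. J. Eur. Math. Soc. 20, 2018. Numbering follows arXiv:1509.02376.
- B. Heo et al. AdamP: Slowing down the slowdown for momentum optimizers on scale-invariant weights. ICLR, 2021.
- J. Hermant. Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.
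- O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT, 2020.
- S. Ioffe, C. Szegedy. Batch normalization. ICML, 2015.
- C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. Math. Program., 2023.
- D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl., 2021.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier, 1998.
- S. C. László. Convergence rates for an inertial algorithm of gradient type associated to a smooth non-convex minimization. Math. Program., 2021.
- H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent. JMLR, 2023.
- Z. Li, S. Bhojanapalli, M. Zaheer, S. Reddi, S. Kumar. Robust training of neural networks using scale invariant architectures. ICML, 2022.
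- M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. Inform. Process. Lett., 1993.
- T. Mostowski. Lipschitz equisingularity. Dissertationes Math., 1985.
- A. Nemirovsky. Information-based complexity of linear operator equations. J. Complexity, 1992.
- V. Palamodov. Stability of motion and algebraic geometry. Amer. Math. Soc. Transl., 1995.
- A. Parusiński. Lipschitz properties of semi-analytic sets. Ann. Inst. Fourier, 1988.
- V. Roulet, A. d'Aspremont. Sharpness, restart, and acceleration. SIAM J. Optim., 2020.
- A. Scagliotti, P. Colli Franzone. A piecewise conservative method for unconstrained convex optimization. Comput. Optim. Appl., 2022.
- M. Yi. Accelerating training of batch normalization: A manifold perspective. UAI, 2022. arXiv:2101.02916.

## Appendix A. Related Results of Tame Geometry

We use definable choice, the $C^1$ monotonicity theorem and uniform finiteness (van den Dries, 1998), together with two further published results.

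**Łojasiewicz inequality** (Kurdyka, 1998). Under Assumptions 1 and 2, for each value $\mathcal L^*$ there are $\mu>0$ and $\theta<1$ such that $\|\nabla\mathcal L\|\ge\mu|\mathcal L-\mathcal L^*|^\theta$ at all points of $\Omega$ with $\|g\|\le G-3$ and $\mathcal L$ close enough to $\mathcal L^*$. The exponent can always be increased, so we may take $\theta>1/2$.

**Lipschitz stratifications.** A stratification of a closed definable set $Z$ of dimension $d$ gives closed definable sets $\emptyset=Z^{-1}\subset Z^0\subset\dots\subset Z^d=Z$. Each $Z^j\setminus Z^{j-1}$ is empty or a $C^1$ submanifold of dimension $j$. For $q\in Z^j\setminus Z^{j-1}$, let $P_q$ be the orthogonal projection onto the tangent space at $q$.

The *chain* of $q$ starts with $q_0=q$ and $j_0=j$. Given $j_i$, put $d_i=\operatorname{dist}(q,Z^{j_i-1})$. If $d_i<\infty$, let $q_{i+1}$ be a point of $Z^{j_i-1}$ nearest to $q$, and let $j_{i+1}$ be the dimension of its stratum. The chain ends at an index $l\le d$ with $d_l=\infty$, and $d_0\le d_1\le\dots\le d_l$.

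**Theorem A** (Halupczok and Yin, 2018, Theorem 1.3.5). In a polynomially bounded o-minimal structure, every definable family of closed $d$-dimensional sets has a definable family of stratifications with the following property. There is one constant $C$ such that, for every member of the family, every chain and every $i\le l$,

$$\|(I-P_q)P_{q_1}\cdots P_{q_i}\|\le C\,\frac{d_0}{d_i}\qquad(i\ge1), \tag{6}$$

$$\|(P_q-P_{q'})P_{q_1}\cdots P_{q_i}\|\le C\,\frac{\|q-q'\|}{d_i}\qquad(i\ge0). \tag{7}$$

Here $q'$ is any point of $Z^j\setminus Z^{j-1}$ with $\|q-q'\|\le d_0$, and $1/\infty=0$.

This is their Definition 1.3.3(3) with $c=2$. The initial segments of our chains are plain chains in their sense, because each $q_i$ is a nearest point and the distance from $q$ to $Z^{j'}$ does not change across skipped dimensions $j'$.

The next two lemmas are standard in substance. The first goes back to Mostowski and Parusiński, and the second to Kurdyka. We prove them because we need uniform constants.

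**Lemma 1.** In the setting of Theorem A, let $q_*\in Z^j\setminus Z^{j-1}$, let $R=\operatorname{dist}(q_*,Z^{j-1})$, and let $\xi_*$ be tangent to the stratum at $q_*$. Then there is a field $\xi$ on $Z$, tangent to all strata, with

$$\xi(q_*)=\xi_*,\qquad\|\xi\|_\infty\le\|\xi_*\|,\qquad\mathrm{Lip}\,\xi\le C_1\|\xi_*\|/R .$$

The constant $C_1$ depends only on the family.

*Proof.* Let $\zeta$ be a $\Lambda$-Lipschitz field on the ambient space that is tangent to the strata of $Z^{j-1}$. We first show that $q\mapsto P_q\zeta(q)$ is $O(\Lambda)$-Lipschitz on $Z^j$.

Take the chain of $q\in Z^j\setminus Z^{j-1}$, and write $\zeta(q_{l+1})=0$. Since $P_{q_i}\zeta(q_i)=\zeta(q_i)$ for $i\ge1$,

$$\zeta(q)=\sum_{i=0}^lP_{q_1}\cdots P_{q_i}\big(\zeta(q_i)-\zeta(q_{i+1})\big).$$

For $i<l$ we have $\|\zeta(q_i)-\zeta(q_{i+1})\|\le2\Lambda d_i$. For $i=l$ the operators in (6) and (7) vanish. Hence

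$$\|(I-P_q)\zeta(q)\|=O(\Lambda d_0),\qquad\|(P_q-P_{q'})\zeta(q)\|=O(\Lambda\|q-q'\|),$$

the second for $q'$ as in (7).

Now let $q'\in Z^j$. If $\|q-q'\|<d_0$, the second estimate gives the Lipschitz bound. Otherwise both points are within $2\|q-q'\|$ of $Z^{j-1}$, and the first estimate gives it. On $Z^{j-1}$ itself the field is unchanged.

Apply this to $\zeta(q)=\xi_*\max\{0,1-\|q-q_*\|/R\}$, which vanishes on $Z^{j-1}$. Extend the resulting field from $Z^j$ to the ambient space by Kirszbraun's theorem, and project its values onto the ball of radius $\|\xi_*\|$. Then repeat the step for $j+1,\dots,d$. ∎

**Lemma 2.** For every definable family of sets $Y\subset\mathbb R^n$ and functions $f:Y\to\mathbb R$ there is $K$ with the following property. Suppose $Y$ lies in a ball of radius $r$, and every $C^1$ curve $\gamma$ in $Y$ with $f(\gamma(t))=t$ has $\|\gamma'\|\ge1/\varepsilon$. Then $f(Y)$ is covered by $K$ intervals of length $K\varepsilon r$.

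*Proof.* Choose $\gamma:f(Y)\to Y$ with $f(\gamma(t))=t$, definably in $t$ and the parameters. The set $f(Y)$ splits into a uniformly bounded number of points and open intervals, on each of which every coordinate of $\gamma$ is $C^1$ and monotone. Over such an interval, $\gamma$ has length at most $2nr$. So the interval has length at most $2n\varepsilon r$. ∎

## Appendix B. Proofs in Section 4

### B.1 Proof of Proposition 1

Write $\mathcal L_t=\mathcal L(x_t)$ and $\nabla_t=\nabla\mathcal L(x_t)$.

By orthogonality, $\langle y_t^{(i)},v_t^{(i)}\rangle=\langle p_t^{(i)},v_t^{(i)}\rangle$. By (2), $\langle p_{t+1}^{(i)},v_{t+1}^{(i)}\rangle$ is a positive multiple of $\langle y_t^{(i)},v_t^{(i)}\rangle+\|y_t^{(i)}\|^2$. All these inner products are therefore nonnegative, and every weight block has norm at least $1$ on the segment from $x_t$ to $x_t+y_t$. The denominator in (2) lies in $[1,1+\|y_t^{(i)}\|]$, and normalization is 1-Lipschitz outside the open unit ball. Thus

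$$\|x_{t+1}-x_t\|\le\|y_t\|,\qquad\|p_{t+1}\|\le\|y_t\|,\qquad\|p_{t+1}-y_t\|\le\|y_t\|^2. \tag{8}$$

By induction over the runs, the starting loss is at most the initial loss, so $\|g_0\|\le G-3$. The first step has $\|y_0\|\le\eta M\le1$, and Taylor's formula gives $\mathcal L_1\le\mathcal L_0-\frac\eta2\|\nabla_0\|^2$. This proves the first claim and continues that induction.

Now assume $6\eta\delta n^2\le1$. We show by induction on $t<n$ that $\|y_t\|^2\le6\eta\delta$. Suppose this holds for all $u<t$. Then $\sum_{u<t}\|y_u\|\le1$ and $\|y_t\|\le\|p_t\|+1\le2$. So the bound $M$ is valid on all segments up to step $t$. Define the energy

$$E_u=\mathcal L_u+\frac{\langle p_u,y_u\rangle}{2\eta}=\mathcal L_u-\frac{\langle\nabla_u,p_u\rangle}2+\frac{\|p_u\|^2}{2\eta}=\mathcal L_u+\frac{\langle\nabla_u,y_u\rangle}2+\frac{\|y_u\|^2}{2\eta}.$$

The PSI property gives $\langle\nabla\mathcal L(x_u+y_u),y_u\rangle=\langle\nabla_{u+1},p_{u+1}\rangle$. The trapezoid rule on the segment therefore yields

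$$\mathcal L_{u+1}-\mathcal L_u\le\tfrac12\langle\nabla_u,y_u\rangle+\tfrac12\langle\nabla_{u+1},p_{u+1}\rangle+\tfrac M{12}\|y_u\|^3 .$$

With (8), this gives $E_{u+1}\le E_u+\frac M{12}\|y_u\|^3$. Since $E_0=\mathcal L_0$, we get $E_t\le\mathcal L_0+\delta/2$.

On the other hand, $\langle\nabla_t,y_t\rangle\ge\mathcal L_{t+1}-\mathcal L_t-\frac M2\|y_t\|^2$. Therefore

$$E_t\ge\frac{\mathcal L_t+\mathcal L_{t+1}}2+\frac{\|y_t\|^2}{4\eta}\ge\mathcal L_0-\delta+\frac{\|y_t\|^2}{4\eta}.$$

The two bounds give $\|y_t\|^2\le6\eta\delta$, which completes the induction. They also give $\mathcal L_t\le E_t+\|p_t\|\|y_t\|/(2\eta)\le\mathcal L_0+4\delta$. This proves (3).

Finally, put $X_t=X(x_t)$. Since $\eta\nabla_t=p_t-y_t$ and $p_0=0$, summation by parts gives

$$\eta\sum_{t<n}\langle\nabla_t,X_t\rangle=-\langle X_n,p_n\rangle+\sum_{t<n}\Big(\langle X_{t+1}-X_t,p_{t+1}\rangle+\langle X_t,p_{t+1}-y_t\rangle\Big).$$

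Inequality (4) now follows from (8). ∎

### B.2 Proof of Proposition 2

Apply Theorem A to the closed $d$-dimensional sets

$$Z=\Big\{(x,z,\tau)\in\Omega\times\mathbb R\times\mathbb R:\ z=0\ \text{ or }\ z=\frac{\mathcal L(x)-s\tau}{M}\Big\}.$$

They form one definable family with parameters $(\mathcal L,M,s)$. Let $e$ be the unit vector in the direction of the height $\tau$. The ball $B=B(q(x),r)$ does not meet $Z^{j-1}$.

Suppose first that $\|P_qe\|\le\varepsilon$ for all $q\in Z^j\cap B$. A $C^1$ curve in $Z^j\cap B$ that is parameterized by height satisfies

$$1=\langle\gamma',e\rangle=\langle\gamma',P_\gamma e\rangle\le\varepsilon\|\gamma'\|.$$

Lemma 2, applied to the family of all sets $Z^j\cap B'$, gives (a) for $K$ large enough.

Otherwise, take $q_*\in Z^j\cap B$ with $\|P_{q_*}e\|>\varepsilon$. The vector $\xi_*=P_{q_*}e/\|P_{q_*}e\|^2$ has last coordinate $1$ and norm at most $1/\varepsilon$. Also $\operatorname{dist}(q_*,Z^{j-1})\ge(K-1)r/\varepsilon$. If $K\ge4C_1+1$, Lemma 1 extends $\xi_*$ to a field $\xi$ with Lipschitz constant $\Lambda\le1/(4r)$.

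Fix $x'\in\Omega$ and $\tau$ such that $z=(\mathcal L(x')-s\tau)/M\ne0$. Near $(x',0,\tau)$, the set $Z$ coincides with its first sheet. Near $(x',z,\tau)$, it coincides with its second sheet. Tangency therefore gives

$$\xi(x',0,\tau)=(X,0,b),\qquad \xi(x',z,\tau)=\Big(X',\ \frac{\langle\nabla\mathcal L(x'),X'\rangle-sb'}{M},\ b'\Big)$$

for some $X,X',b,b'$. These two vectors differ by at most $\Lambda|z|$. Since $\|\nabla\mathcal L\|\le M$ and $s\le M$,

$$|\langle\nabla\mathcal L(x'),X\rangle-sb|\le3M\Lambda|z|=3\Lambda\,|\mathcal L(x')-s\tau| .$$

By continuity in $\tau$, the same inequality holds when $z=0$.

Now take $\tau=\mathcal L(x)/s$, and let $X(x')$ be the first component of $\xi(x',0,\tau)$. If $\|x'-x\|\le r$, then $(x',0,\tau)$ is within $2r$ of $q_*$. Hence $b\ge1-2\Lambda r\ge1/2$, and (b) follows. ∎

## Appendix C. Proofs in Section 5

### C.1 The Main Lemma

**Lemma 3.** There is $c_0>0$, depending only on $\mathcal F$, such that the following holds. If all runs of a block of level $J$ start at points with gradient norm at least $s>0$, then the drop of the block is at least $c_0\,s\min\{\eta s16^J,1\}$.

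*Proof.* Fix $s$, which is at most $M$, and take the sets $Z^j$ from Proposition 2. Put $r_J=\eta s16^J$, so that $r_0\le1$. Call a block *admissible* if all its runs start at points with gradient norm at least $s$. Sub-blocks of admissible blocks are admissible. By Proposition 1, every admissible block has drop

$$\Delta\ge sr_0/2. \tag{9}$$

*Localization.* Suppose a block of level $J$ starts at $x$, with $r=r_J\le1$ and $\Delta\le sr/50$. Its runs have lengths $n_a$ and drops $\delta_a$ with $6\eta\delta_an_a^2\le6r^2/50\le1$, so Proposition 1 applies to each. By Cauchy–Schwarz, their total path length is at most

$$\sum_an_a\sqrt{6\eta\delta_a}\le\sqrt{7\eta16^J\Delta}\le0.4\,r. \tag{10}$$

Thus all iterates are within $r$ of $x$. The heights of the starting points change by at most $r/50$. So every run starts at a point $x'$ with $\|q(x')-q(x)\|\le r/2$.

*Induction on the dimension.* We prove the following statement for $j=d+1,d,\dots,0$.

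> $(\mathrm H_j)$ There is $c_j\in(0,1/2]$, depending only on $\mathcal F$, such that every admissible block of level $J$ starting at $x$ has drop
> $$\Delta\ge c_j\,s\min\{r_J,\ 1,\ \operatorname{dist}(q(x),Z^{j-1})\}.$$

Statement $(\mathrm H_{d+1})$ is trivial because $q(x)\in Z^d$. Statement $(\mathrm H_0)$ is the lemma.

Assume $(\mathrm H_{j+1})$ and write $c=c_{j+1}$. Choose an integer $k\ge2$ with

$$2^k>\frac{13K}{c}\Big(4k+\log_2\frac6c\Big), \tag{11}$$

and set

$$\beta=c\,16^{-k}\le\frac1{50},\qquad\varepsilon=\frac{\beta\,16^{-k}}{K}.$$

**Step 1: the thin case.** *Let an admissible block of level $J$ start at $x$, with $r=r_J\le1$. If $Z^j$ is $\varepsilon$-thin in $B(q(x),r)$, then $\Delta\ge\beta sr$.*

We use induction on $J$. For $J\le k$ the claim follows from (9), since $\beta r_J\le cr_0$.

Let $J>k$, and suppose that $\Delta<\beta sr$. Put $r'=r_{J-k}$ and $h=\beta r'$. Then

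$$\beta r=cr'=16^kh,\qquad K\varepsilon r=h .$$

By thinness, there are $K$ real numbers such that every height of $Z^j\cap B(q(x),r)$ is within $h$ of one of them. Let $\varphi(\tau)$ be the distance from $\tau$ to this set of $K$ numbers.

Consider one of the $2^k$ sub-blocks of level $J-k$. Let $x'$ be its starting point, let $\tau'=\mathcal L(x')/s$, and let $\Delta'$ be its drop. We bound $\Delta'$ in two ways.

- By localization, $B(q(x'),r')\subset B(q(x),r)$. Thinness passes to sub-balls, so the induction on $J$ gives $\Delta'/s\ge h$.
- Localization also gives $\operatorname{dist}(q(x'),Z^j)\ge\min\{r/2,\varphi(\tau')-h\}$. By $(\mathrm H_{j+1})$, we get $\Delta'/s\ge c\min\{r',\varphi(\tau')-h\}$. Since $\Delta'/s<\beta r=cr'$, this means $\Delta'/s\ge c(\varphi(\tau')-h)$.

Use the first bound if $\varphi(\tau')\le2h$, and the second otherwise. In both cases,

$$\frac c3\big(\varphi(\tau')+h\big)\le\frac{\Delta'}s<16^kh. \tag{12}$$

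Group the sub-blocks by the integer $i\ge0$ for which $2^ih\le\varphi(\tau')+h<2^{i+1}h$. By (12), there are at most $4k+\log_2(6/c)$ groups.

The starting heights in group $i$ lie in $K$ intervals of length $2^{i+2}h$. They are also separated by at least $c2^ih/3$, by (12) and because starting losses never increase. So each group has at most $K(12/c+1)\le13K/c$ members. As there are $2^k$ sub-blocks, this contradicts (11).

**Step 2: the case of a field.** *Let a block of level $J$ start at $x$, with $r=r_J\le1$. If Proposition 2(b) holds for $x$, $r$ and $\varepsilon$, then $\Delta\ge\varepsilon^2sr/100$.*

Suppose that $\Delta=\alpha sr$ with $\alpha<\varepsilon^2/100$. Consider the run of length $n=4^J$, and note that $r=\eta sn^2$. By localization and (3), its iterates with $t<n$ satisfy

$$\|x_t-x\|\le r,\qquad|\mathcal L(x_t)-\mathcal L(x)|\le4\Delta .$$

Hence $\langle\nabla\mathcal L(x_t),X(x_t)\rangle\ge s(1/2-4\alpha)$. Insert this in (4), bound the drop of the run by $\Delta$, and divide by $n\eta s$. We obtain

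$$\frac12\le4\alpha+\frac{\sqrt{6\alpha}}\varepsilon+6\alpha\Big(1+\frac r\varepsilon\Big)\le0.04+0.25+0.12,$$

which is false.

**Step 3: proof of $(\mathrm H_j)$.** Let $R=\operatorname{dist}(q(x),Z^{j-1})$. If $\varepsilon R/K<r_0$, then (9) gives $\Delta\ge s\varepsilon R/(2K)$.

Otherwise, let $l\le J$ be the largest level with $r_l\le\min\{1,\varepsilon R/K\}$. Then

$$r_l\ge\frac{\varepsilon}{16K}\min\{r_J,1,R\}.$$

The block begins with a block of level $l$, and Proposition 2 applies with $r=r_l$. By Step 1 or Step 2, that initial block has drop at least $\varepsilon^2sr_l/100$. Thus $(\mathrm H_j)$ holds with $c_j=\varepsilon^3/(1600K)$. ∎

### C.2 Proof of Theorems 1 and 2

Apply Lemma 2 with $f=\mathcal L$ to the sets $\{x\in\Omega:\|g\|<G,\ \|\nabla\mathcal L(x)\|\le2\sigma\}$. This gives $K'$, depending only on $\mathcal F$, such that for every $\sigma>0$ the loss values on this set are covered by $K'$ intervals of length $K'\sigma$.

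Choose an integer $k\ge1$ with $2^k>8kK'(K'/c_0+1)$. We claim that every block of level $J$ satisfies

$$\eta s16^J\le16^k, \tag{13}$$

where $s$ is the smallest gradient norm at its starting points. For $J\le k$ this follows from $\eta s\le1$.

Let $J>k$, assume (13) at lower levels, and suppose it fails at level $J$. Let $s_1,\dots,s_{2^k}$ be the smallest starting gradient norms of the sub-blocks of level $J-k$. Then

$$1<\eta s_i16^{J-k}\le16^k .$$

So the $s_i$ fall into $4k$ ranges of the form $(\sigma,2\sigma]$. By Lemma 3, sub-block $i$ has drop at least $c_0s_i$.

Fix one range. For each sub-block in it, record the loss at the starting point where $s_i$ is attained. In order of time, these values are nonincreasing. Two values that are two places apart differ by at least $c_0\sigma$, because a whole sub-block of the range lies between them. All the values lie in $K'$ intervals of length $K'\sigma$.

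Hence the range contains at most $2K'(K'/c_0+1)$ sub-blocks. Summing over the $4k$ ranges contradicts the choice of $k$. This proves (13).

A block of level $J$ has $T<2\cdot4^J$ steps, so (13) gives the first claim of Theorem 2. The second claim follows by taking the longest initial block that fits into $T$ steps.

Finally, (13) gives $\min\{\eta s16^J,1\}\ge16^{-k}\eta s16^J$. Lemma 3 then yields $\Delta\ge c_016^{-k}\eta16^Js^2$, which is Theorem 1. ∎

### C.3 Proof of Theorems 3 and 4

Let $e_J$ be the gap $\mathcal L-\mathcal L^*$ at the end of the first block of level $J$. For $J\ge1$, this block ends with a block of level $J-1$. That sub-block starts with gap at most $e_{J-1}$, and all its starting points have gap at least $e_J$. By Theorem 1,

$$c\,\eta16^{J-1}\mu^2e_J^{2\theta}\le e_{J-1}. \tag{14}$$

For Theorem 3(a), put $\alpha=1/(2\theta-1)$ and $b_J=e_J(\eta\mu^216^J)^\alpha$. Since $2\theta\alpha=1+\alpha$, inequality (14) becomes

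$$b_J^{2\theta}\le\frac{16^{1+\alpha}}c\,b_{J-1}.$$

By Proposition 1, the initial gap $e$ satisfies $e\ge\eta\mu^2e^{2\theta}/2$. Hence $b_0\le2^\alpha$. By induction, $b_J\le\max\{2,16^{1+\alpha}/c\}^\alpha$ for all $J$, which proves (a).

For Theorem 3(b), let $e$ and $e'$ be the gaps before and after a block with $T$ steps. Theorem 1 gives $e-e'\ge c\eta T^2\mu^2e'\ge ce'$.

For Theorem 4, the starting losses decrease to a limit $\mathcal L^*$. The Łojasiewicz inequality at $\mathcal L^*$ holds at all sufficiently late starting points. So (14) holds for large $J$, and $b_J$ is again bounded. Thus $e_J=O(16^{-\alpha J})$ with $\alpha>1$.

Consider the runs between the end of the first block of level $J-1$ and the end of the first block of level $J$. Their total drop is at most $e_{J-1}$. For large $J$, Proposition 1 applies to each of them. As in (10), their total path length is at most

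$$\sqrt{7\eta16^Je_{J-1}}=O\big(4^{-(\alpha-1)J}\big).$$

This is summable, so the iterates converge to a point $x_\infty$ with $\mathcal L(x_\infty)=\mathcal L^*$. Theorem 2, applied to late blocks of increasing level, gives $\nabla\mathcal L(x_\infty)=0$. ∎

### C.4 Proof of Theorem 5

In this proof, $c$ and $C$ denote positive constants that depend only on $k$ and $\mathcal B$, and may change from line to line.

**(a)** Start in the direction $(1,z_0,a)$, where $a>0$ is a fixed small number and $z_0=\epsilon_1T^{-1/(2k-2)}$ with $\epsilon_1$ small. By rescaling $\eta$ in the Euclidean method, we may assume $\|w_0\|=1$.

With $\nu=2kv_2^{2k}+2v_3^2$, we have

$$\|w\|^2\nabla\mathcal L(w)=(0,\ 2kv_2^{2k-2}w_2,\ 2w_3)-\nu w .$$

Put $h_t=\eta/\|w_t\|^2$ for the Euclidean method. For PSI-GD, put $h_t=\eta$ and $\rho=0$. Let $A_t$ be the first coordinate of $w_t$, and let $z_t$ be the ratio of the second coordinate to the first. Writing $\omega_t=A_tA_{t+1}(z_{t+1}-z_t)$, the update gives

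$$A_{t+1}-A_t=\rho(A_t-A_{t-1})+h_t\nu_tA_t,\qquad \omega_t=\rho\,\omega_{t-1}-2k\,h_tA_t^2\,v_{t,2}^{2k-2}z_t .$$

In particular, $A_t$ is nondecreasing and at least $1/2$. Also $|v_{t,2}|\le|z_t|$. We claim that, as long as $|z_u|\le2z_0$ for all $u\le t$,

$$|z_{t+1}-z_t|\le Cz_0^{2k-1}. \tag{15}$$

For PSI-GD this is immediate. For the Euclidean method we have $h_tA_t^2\le\eta$. It therefore suffices to show that

$$\eta N_{t+1}\le CA_tA_{t+1},\qquad\text{where }N_t=\sum_{u<t}\rho^u. \tag{16}$$

In a ball of fixed radius about $w_0$, we have $\|\nabla\mathcal L\|\le C$ and $\nu w_1/\|w\|^2\ge c$, where $w_1$ is the first coordinate. While the iterates remain in this ball, $\|w_u-w_0\|\le C\eta u^2$. So they remain there for all $u<u_0:=\lceil c/\sqrt\eta\rceil$. The recursion for $A_t$ then gives

$$A_t\ge c\eta\sum_{u<\min\{u_0,t\}}N_{t-u}.$$

There are three cases.

- If $\eta\ge1$, then $A_{t+1}\ge c\eta N_{t+1}$, which gives (16).
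- If $\eta<1$ and $N_{t+1}\le2u_0$, then $\eta N_{t+1}\le C$, which gives (16).
- Otherwise $t\ge u_0$, and $N_{t-u}\ge N_{t+1}-u-1\ge N_{t+1}/2$ for $u<u_0$. Then $A_t\ge c\sqrt\eta\,N_{t+1}$, and (16) follows because $N_{t+1}\ge1$.

This proves (15). For small $\epsilon_1$, it follows that $|z_t-z_0|\le CTz_0^{2k-1}\le z_0/2$ for all $t\le T$. Finally,

$$v_{t,2}^2+v_{t,3}^2\ge\frac{z_t^2}{1+z_t^2}\ge\frac{z_t^2}2 .$$

Hence $\mathcal L(w_t)\ge(z_t^2/4)^k\ge cT^{-k/(k-1)}$.

**(b)** Start at $(\sqrt{1-z_0^2},z_0,0)$ with $z_0=\epsilon_1T^{-1/(k-1)}$. The third coordinate stays zero. On this circle, within distance $z_0/2$ of the start, the loss is comparable to $z_0^{2k}$ and the gradient norm to $z_0^{2k-1}$.

The bounds (8) hold for all momentum coefficients in $[0,1]$, by the same proof. While the iterates stay in this neighborhood, each of the first $T$ steps therefore has length at most $CTz_0^{2k-1}$. Their total length is at most $CT^2z_0^{2k-1}$, which is at most $z_0/2$ for small $\epsilon_1$. So the iterates do not leave the neighborhood in $T$ steps, and both bounds follow. ∎
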